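# CYCLIC MONOTONICITY OF FINITE ORDER AND MATCHINGS OF RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching between two finite subsets of $\mathbb R^d$ is $n$-cyclically monotone when its quadratic cost cannot be lowered by reassigning at most $n$ points. For linear operators, rotators separate this property from cyclic monotonicity. We show that the separation survives independent random sampling.

Let $d\ge2$, and consider two absolutely continuous laws whose densities and Brenier map $S$ are regular and nondegenerate on some open set. Fix $n$ and a compact part of that set. Let $\Psi$ be a $C^2$ map that preserves the first law, equals the identity outside that compact part, and is sufficiently $C^1$-close to the identity. We prove that $S\circ\Psi$ is almost surely a limit of $n$-cyclically monotone matchings of the samples. For such laws, cyclic monotonicity of order $n_N$ therefore forces matchings of $N$ points to converge to the optimal coupling if and only if $n_N\to\infty$. For the uniform law on a disc and every $n$, rotators by small angles occur as local limits. In contrast, rotators by angles near $\pi/2$ are not even local limits of monotone matchings.

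**Key words.** Brenier map, cyclic monotonicity, local search, Monge-Ampère equation, monotone operator, optimal transport, random matching, rotator.

**AMS subject classifications.** 47H05, 49Q22, 60D05, 90C27.

## 1. Introduction.

Our standing setting is the following:

$$\begin{gathered}d\ge2,\ \ \mu\text{ and }\nu\text{ are probability measures on }\mathbb R^d\text{ with densities }\rho_\mu\text{ and }\rho_\nu,\\ X_1,X_2,\ldots\sim\mu\ \text{ and }\ Y_1,Y_2,\ldots\sim\nu\ \text{ are all independent.}\end{gathered}\tag{1.1}$$

For a cycle of pairs $(x_1,y_1),\dots,(x_k,y_k)$, with indices read modulo $k$, put

$$G=\sum_{i=1}^k\langle x_i-x_{i+1},y_i\rangle=\tfrac12\sum_{i=1}^k\big(\|x_{i+1}-y_i\|^2-\|x_i-y_i\|^2\big).\tag{1.2}$$

A subset of $\mathbb R^d\times\mathbb R^d$, or an operator having it as its graph, is *$n$-cyclically monotone* if $G\ge0$ for all its cycles of length $k\le n$. Order $2$ is monotonicity. The set is *cyclically monotone* if it has this property for every $n$. By Rockafellar's theorem [16], it then lies in the graph of a convex subdifferential. The finite orders were studied by Asplund [1] and, through Fitzpatrick functions, in [2, 3]. Bauschke, Borwein, and Wang determined them for the rotator $A_\theta$ of $\mathbb R^2$ by the angle $\theta$.

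**Fact 1.1.** [3, Proposition 7.1] *For $\theta\in[0,\pi/2]$ and $n\ge2$, the rotator $A_\theta$ is $n$-cyclically monotone if and only if $\theta\le\pi/n$.*

Cyclic monotonicity determines a coupling from its marginals. For a map $\Phi$, write $\pi_\Phi=(\mathrm{Id},\Phi)_\#\mu$.

**Fact 1.2 (Brenier-McCann).** [4, 13] *Exactly one coupling of $\mu$ and $\nu$ has cyclically monotone support. It is $\pi_S$, where the* Brenier map *$S$ is the gradient of a convex function. If $\mu$ and $\nu$ have finite second moments, then $\pi_S$ is the unique coupling that minimizes $\int\|x-y\|^2\,d\pi$.*

No finite order has this property, since all rotators preserve the uniform law on a disc. In applications, however, one works with samples. A *matching of size $N$* is a bijection $T\colon\{X_1,\dots,X_N\}\to\{Y_1,\dots,Y_N\}$, and its *empirical coupling* is $N^{-1}\sum_i\delta_{(X_i,TX_i)}$. By (1.2), the $n$-cyclically monotone matchings are exactly those at which local search by exchanges of at most $n$ points stops. Searches of this kind are used to approximate optimal transport; see Puccetti [15] for pairwise swaps, and Jiang, Liu, Qiu, and Yu [12] for a recent solver and the hierarchy of exchange conditions.

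Fact 1.1 does not show that such a matching can stay far from $S$. It gives finite examples when one point set is a rotated copy of the other. Two independent samples are unrelated at the scale of neighbouring points. A matching that follows a rotator only approximately may have many short cycles with $G<0$, and repairing them might gradually undo the rotation.

*The purpose of this paper is to show that random sampling does not close the gap between finite and infinite order.*

We need regularity on just one open set. We assume that there are a nonempty, bounded, open, convex set $\Omega$ and a number $\Lambda\ge1$ such that

$$\begin{gathered}S\text{ is }C^1\text{ on }\Omega,\text{ with }\Lambda^{-1}\mathrm{Id}\preceq DS\preceq\Lambda\,\mathrm{Id};\\ \rho_\mu\text{ on }\Omega\text{ and }\rho_\nu\text{ on }\Omega'=S(\Omega)\text{ are }C^2,\text{ bounded, and bounded away from }0.\end{gathered}\tag{1.3}$$

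This holds for nondegenerate Gaussian laws. By partial regularity [9], it also holds for laws on arbitrary bounded open sets whose densities are $C^2$, bounded, and bounded away from zero.

Optimal matchings are known to converge to $\pi_S$; see Segers [17] and the references there. The usual argument, which goes back to McCann [13], only needs the order to diverge.

**Proposition 1.3.** *Let $\pi_k$ be probability measures on $\mathbb R^d\times\mathbb R^d$ whose marginals converge weakly to $\mu$ and $\nu$. Suppose that $\operatorname{supp}\pi_k$ is $n_k$-cyclically monotone and that $n_k\to\infty$. Then $\pi_k\to\pi_S$ weakly. If, in addition, $x_k\to x\in\Omega$ and $\{(x_k,y_k)\}\cup\operatorname{supp}\pi_k$ is monotone, then $y_k\to Sx$.*

*Proof.* The sequence is tight, and every cluster point has cyclically monotone support. Fact 1.2 gives the first claim. Hence every $(z,Sz)$ with $z\in\Omega$ is a limit of points of $\operatorname{supp}\pi_k$. If $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to e$ along a subsequence, monotonicity gives $\langle x-z,e\rangle\ge0$ for all $z\in\Omega$, which is impossible. So $(y_k)$ is bounded. Each cluster point $y$ satisfies $\langle x-z,y-Sz\rangle\ge0$ on $\Omega$. Letting $z\to x$ from every direction gives $y=Sx$. ☐

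We prove the converse: no bounded order suffices. We know of no earlier result of this kind for independent samples, even for $n=2$. The proof moves the first sample by a flow and then takes an *optimal* matching. A small deformation can change the sign of $G$ only in sparse places, and we arrange for the flow to be an exact homothety there. Those places depend on the matching, and hence on the flow, so the flow is found by a fixed point argument.

Several tools come from elsewhere. Section 2 adapts Caffarelli's perturbation method [6]. Large-scale regularity for rough marginals was developed, by a variational method, by Goldman, Huesmann, and Otto [10], and was applied to cyclically monotone random matchings in [11]. The recursive treatment of rare defects in Section 3 is a standard multiscale device; see, e.g., [7]. The fixed point argument is Browder's [5].

We write $B(a;r)$ for a closed ball, $|E|$ for Lebesgue measure, $E^r=E+B(0;r)$, $\operatorname{gra}$ for a graph, and $q=\frac12\|\cdot\|^2$. The letters $C$ and $c$ denote positive constants that may change from line to line.

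The paper is arranged as follows.

- Section 2 gives a deterministic estimate: a subdifferential that couples two nearly uniform measures, and is nearly affine at one scale, stays nearly affine at smaller scales (Theorem 2.4).
- Section 3 shows that irregular counts and nearly degenerate cycles are *sparse* (Proposition 3.2).
- Section 4 introduces a convex set of vector fields and studies the associated optimal matchings.
- Section 5 contains the *main result*. Under (1.3), every sufficiently $C^1$-small, $\mu$-preserving $C^2$ perturbation of the identity within a given compact subset of $\Omega$, followed by $S$, is a limit of $n$-cyclically monotone matchings (Theorem 5.4). Consequently, $n_N\to\infty$ is the exact condition for consistency (Corollary 5.5).
- Section 6 returns to *rotators*. Small angles occur as local limits for every $n$, but for $n=2$ the threshold of Fact 1.1 is not reached (Theorem 6.3).

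## 2. Subdifferentials with nearly uniform marginals.

**Definition 2.1 (even measure).** *A measure $\mathsf m$ is* $(\kappa,\delta)$-even *in $B(a;r)$ if, for every compact $E\subseteq B(a;r)$,*

$$\mathsf m(E)\le(1+\delta)\kappa|E^{\delta r}|\quad\text{and}\quad\kappa|E|\le(1+\delta)\,\mathsf m(E^{\delta r}).\tag{2.1}$$

We use the classical theory of the Monge-Ampère equation on $B=B(0;1)$.

**Fact 2.2.** [8, Chapters 2 and 3] *Given continuous boundary values, there is a convex $F\in C(B)$ attaining them such that $|\partial F(E)|=|E|$ for all Borel sets $E\subseteq\operatorname{int}B$. Moreover:*

(i) *If $u\in C(B)$ is convex and $u+q\le F$ on the boundary, then $u+q\le F$ on $B$.*

(ii) *If $|F-q|\le\eta$ on the boundary, then $|F-q|\le\eta$ on $B$. If also $\eta\le c(d)$, then $\|F-q\|_{C^3(B(0;1/4))}\le C(d)\eta$.*

Item (i) and the first part of (ii) are the comparison principle. For the last estimate, the section $\{F<1/4\}$ lies between $B(0;0.7)$ and $B(0;0.72)$. The interior estimates of Pogorelov and Evans-Krylov therefore bound the derivatives of $F$ on $B(0;1/2)$. There $F-q$ solves a linear uniformly elliptic equation with smooth coefficients, and Schauder's estimate applies.

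**Proposition 2.3.** *There are $c,C>0$, depending only on $d$, with the following property. Let $\eta,\delta\in\,]0,c]$, and let $f\colon\mathbb R^d\to\mathbb R$ be convex with $|f-q|\le\eta$ on $B(0;2)$. Suppose that $\operatorname{gra}\partial f$ carries a measure whose marginals $\mathsf m_1,\mathsf m_2$ are $(1,\delta/5)$-even in $B(0;5)$. Then some quadratic polynomial $P$ satisfies $\det D^2P=1$, $\|D^2P-\mathrm{Id}\|\le C\eta$, and*

$$|f(x)-P(x)|\le C\big(\eta\|x\|^3+\delta^{1/3}\big)\quad\text{on }B(0;1/4).\tag{2.2}$$

*Proof.* Let $F$ be as in Fact 2.2, with boundary values $f$. It suffices to prove that $|f-F|\le C\delta^{1/3}$ on $B$, for then the second-order Taylor polynomial of $F$ at $0$ serves as $P$.

The function $f$ is $2$-Lipschitz on $B$. The convex function $F$ majorizes the $3$-Lipschitz function $f+q-\frac12$ and has the same boundary values, so $F$ is $3$-Lipschitz.

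Put $\sigma=\sqrt\delta$. Let $(u,w)$ be either $((1+\sigma)F,f)$ or $(f,(1-\sigma)F)$, and set $U_s=\{x\in B\mid u(x)-w(x)\ge s\}$. The function $u-w$ is $6$-Lipschitz and is at most $\sigma$ on the boundary. Fix $s>\sigma+8\delta$. Then

$$(U_s)^\delta\subseteq U_{s-6\delta},\qquad(U_{s-2\delta})^\delta\subseteq U_{s-8\delta}\subseteq\operatorname{int}B.$$

Suppose that $p\in\partial u(x)$, that $\|p'-p\|\le\delta$, and that $x'$ minimizes $w-\langle p',\cdot\rangle$ over $B$. Adding the two corresponding inequalities gives

$$(u-w)(x')\ge(u-w)(x)-2\delta.\tag{2.3}$$

For the first choice of $(u,w)$, let $V=\partial u(U_s)$. If $p'\in V^\delta$, then by (2.3) all minimizers of $f-\langle p',\cdot\rangle$ over $B$ lie in $U_{s-2\delta}$. By convexity, these are all its minimizers over $\mathbb R^d$. Thus $\mathsf m_2(V^\delta)\le\mathsf m_1(U_{s-2\delta})$, and

$$(1+\sigma)^d|U_s|=|V|\le(1+\delta)\mathsf m_2(V^\delta)\le(1+\delta)^2|U_{s-8\delta}|.$$

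For the second choice, let $V=\partial f(U_{s-6\delta})$. Now (2.3) gives $V^\delta\subseteq\partial w(U_{s-8\delta})$, so

$$|U_s|\le(1+\delta)\mathsf m_1(U_{s-6\delta})\le(1+\delta)\mathsf m_2(V)\le(1+\delta)^2(1-\sigma)^d|U_{s-8\delta}|.$$

In both cases, $|U_{s-8\delta}|\ge(1+\sigma)|U_s|$.

If $s^*=\max_B(u-w)$ exceeds $\sigma+14\delta$, then $U_{s^*-6\delta}$ contains a ball of radius $\delta$. Starting from this set, the last inequality can be iterated at most $C\sigma^{-1}\log(1/\delta)$ times. Hence $s^*\le C\sqrt\delta\log(1/\delta)$. Since $|F|\le1$, the two choices together give $|f-F|\le C\delta^{1/3}$. ☐

**Theorem 2.4.** *Given $\Lambda_0\ge1$ and $\omega>0$, there is $\eta=\eta(d,\Lambda_0,\omega)>0$ with the following property. Let $f\colon\mathbb R^d\to\mathbb R$ be convex, let $b\in\partial f(a)$, let $A$ be symmetric with $\Lambda_0^{-1}\mathrm{Id}\preceq A\preceq\Lambda_0\mathrm{Id}$, and let $\kappa>0$ and $0<r_*\le R$. Suppose that:*

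(i) *$\|y-b-A(x-a)\|\le\eta R$ whenever $x\in B(a;R)$ and $y\in\partial f(x)$.*

(ii) *$\operatorname{gra}\partial f$ carries a measure whose marginals are, for every $r\in[r_*,R]$, respectively $(\kappa,\delta(r))$-even in $B(a;r)$ and $(\kappa/\det A,\delta(r))$-even in $B(b;r)$, where $\delta(r)=\eta\big((r_*/r)^{1/6}+r/R\big)$.*

*Then, whenever $x\in B(a;R)$ and $y\in\partial f(x)$,*

$$\|y-b-A(x-a)\|\le\omega\max\{\|x-a\|,r_*\}.\tag{2.4}$$

*Proof.* Here constants depend on $d$ and $\Lambda_0$. Pass to the variables $A^{1/2}(x-a)$ and $A^{-1/2}(y-b)$, and normalize $f$ so that $f(0)=0=\min f$. The two reference densities become equal, and we scale the measure so that they equal $1$. Put $t_0=R/(3\sqrt{\Lambda_0})$. If $r_*>t_0$, then (i) gives (2.4) for small $\eta$. So assume $r_*\le t_0$.

Let $t_k=\tau^kt_0$, with a small $\tau=\tau(d)$ to be chosen. As long as $t_k\ge r_*$, we construct quadratic polynomials $P_k$, with Hessians $D_k$, such that

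$$\det D_k=1,\qquad\|D_k-\mathrm{Id}\|\le C\sum_{i<k}\eta_i,\qquad|f-P_k|\le\eta_kt_k^2\ \text{ on }B(0;t_k).\tag{2.5}$$

Here $\eta_0=C\eta$ and $\eta_{k+1}=\frac12\eta_k+C\delta_k^{1/3}$, where $\delta_k=\delta(3\sqrt{\Lambda_0}\,t_k)$. Summing geometric series gives $\sum_k\eta_k\le C\eta^{1/3}$. Thus all the errors remain small when $\eta$ is small.

By (i), we may take $P_0=q$. Suppose that $P_k$ is given. Since $f\ge f(0)=0$, evaluating (2.5) at $0$, and at distance $\sqrt{\eta_k}\,t_k$ in the direction of $-\nabla P_k(0)$, yields

$$|P_k(0)|\le\eta_kt_k^2,\qquad\|\nabla P_k(0)\|\le3\sqrt{\eta_k}\,t_k.\tag{2.6}$$

Subtract the affine part of $P_k$ from $f$, multiply by $9/t_k^2$, and use the variables

$$3t_k^{-1}D_k^{1/2}x\qquad\text{and}\qquad3t_k^{-1}D_k^{-1/2}\big(y-\nabla P_k(0)\big).$$

Both changes multiply volume by the same factor. In both, the preimage of $B(0;5)$ lies in $B(0;3t_k)$. Hence Proposition 2.3 applies with parameters $9\eta_k$ and $C\delta_k$. It gives $P_{k+1}$ with $\det D_{k+1}=1$, $\|D_{k+1}-D_k\|\le C\eta_k$, and

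$$|f-P_{k+1}|\le\big(C(d)\tau^3\eta_k+C\delta_k^{1/3}\big)t_k^2\quad\text{on }B(0;t_{k+1}).$$

Choosing $\tau\le1/20$ with $C(d)\tau\le\frac12$ closes the induction.

By (2.5) and (2.6), $|f-q|\le C\eta^{1/6}t^2$ on $B(0;t)$ for every $t\in[r_*,t_0]$. The subgradient inequality, with increments of length $\eta^{1/12}t$, gives $\|y-x\|\le C\eta^{1/12}t$ whenever $\|x\|\le t/2$ and $y\in\partial f(x)$. For small $\eta$, this proves (2.4) when the normalized point satisfies $\|x\|\le t_0/2$. For the remaining points, (2.4) follows from (i). ☐

## 3. Sparsity of bad pairs.

In Sections 3–5, we fix $n\ge2$ and a nonempty compact convex set $K\subset\Omega$. Choose $h>0$ with $K^{4h}\subset\Omega$, and put $K_i=K^{ih}$. Unless indicated otherwise, constants depend only on these data and on those in (1.1) and (1.3). Set

$$\lambda=5\Lambda,\qquad\omega=\frac1{20\Lambda n^2},\qquad\eta=\eta(d,2\Lambda,\omega).\tag{3.1}$$

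Three more constants will be chosen, in this order: a large $\bar r$, a small $\gamma>0$, and a small $\varepsilon>0$.

Put $L=N^{1/d}$, $\mathcal X=\{LX_1,\dots,LX_N\}$, and $\mathcal Y=\{LY_1,\dots,LY_N\}$. For large $N$, define $M$ and the scales $r_0<\dots<r_{M+1}$ by

$$r_{M+1}=L,\qquad r_{m+1}=r_m^{3/2},\qquad\bar r\le r_0<\bar r^{3/2}.\tag{3.2}$$

For $1\le m\le M+1$, an *$m$-cube* is a cell of the grid $r_m^{1/3}\mathbb Z^d$. An $m$-cube $Q\subseteq L\Omega$ is *$\mathcal X$-irregular* if $\#(\mathcal X\cap Q)$ differs from its mean $\int_Q\rho_\mu(x/L)\,dx$ by more than $r_m^{-1/6}$ times that mean. The *$\mathcal Y$-irregular* cubes in $L\Omega'$ are defined likewise.

A *defect* is a cycle of length $k\in\{2,\dots,n\}$, with distinct $x_i\in\mathcal X\cap L\Omega$ and distinct $y_i\in\mathcal Y\cap L\Omega'$, for which $|G|\le\gamma$.

**Definition 3.1 (bad pair and rank).** *A pair $(a,b)\in\mathbb Z^d\times\mathbb Z^d$ is* $0$-bad *if $B(a;2\lambda r_0)\times B(b;2\lambda r_0)$ contains a defect. For $1\le m\le M$, it is* $m$-bad *if one of the following holds.*

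(i) *An $\mathcal X$-irregular $m$-cube meets $B(a;2\lambda r_m)$, or a $\mathcal Y$-irregular $m$-cube meets $B(b;2\lambda r_m)$.*

(ii) *The set $B(a;2\lambda r_m)\times B(b;2\lambda r_m)$ contains $(m-1)$-bad pairs $(a_1,b_1)$ and $(a_2,b_2)$ such that both $\|a_1-a_2\|$ and $\|b_1-b_2\|$ exceed $6\lambda r_{m-1}$.*

*The* rank *of $(x,y)\in\mathcal X\times\mathcal Y$ is the largest $m$ for which the coordinatewise integer part of $(x,y)$ is $m$-bad. It is $-1$ if there is no such $m$.*

The rank does not refer to any matching.

**Proposition 3.2.** *If $\bar r$ is large enough and $\gamma$ is then small enough, the following holds almost surely. For all large $N$, no pair is $M$-bad and no $(M+1)$-cube is irregular.*

*Proof.* First replace the samples by independent Poisson processes with the same mean measures. Let $p_m$ be the supremum over $(a,b)$ of the probability of being $m$-bad. We claim that $p_m\le r_m^{-15d}$.

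For each $k\ge2$, the function $G$ is a nonzero polynomial, invariant under separate translations of the $x_i$ and of the $y_i$. The intensities on $L\Omega$ and $L\Omega'$ are bounded. So the expected number of defects in a product of two balls of radius $2\lambda\bar r^{3/2}$ tends to $0$ with $\gamma$, uniformly in $N$ and in the centres. Choosing $\gamma$ small gives the claim for $m=0$.

An $m$-cube in either domain has mean count at least $cr_m^{2/3}$. By Chernoff's bound, it is irregular with probability at most $2\exp(-cr_m^{1/3})$. By induction, the event that $(a,b)$ is $m$-bad depends only on $\mathcal X\cap B(a;3\lambda r_m)$ and $\mathcal Y\cap B(b;3\lambda r_m)$. The two events in Definition 3.1(ii) are therefore independent. For large $\bar r$,

$$p_m\le Cr_m^de^{-cr_m^{1/3}}+Cr_m^{4d}p_{m-1}^2\le Cr_m^de^{-cr_m^{1/3}}+Cr_m^{-16d}\le r_m^{-15d}.$$

This proves the claim.

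Only $CL^{2d}$ pairs can be $M$-bad, and $r_M^{-15d}=L^{-10d}$. So the conclusion fails for a given $N$ with probability at most $CN^{-8}$. Conditioning both processes to have $N$ points, an event of probability at least $c/N$, recovers the samples. The resulting bound $CN^{-7}$ is summable, and the Borel-Cantelli lemma applies. ☐

In Sections 4 and 5, we fix a realization for which this conclusion holds, the sample points are distinct, and the empirical measures converge weakly to $\mu$ and $\nu$. The rest of the construction is deterministic.

## 4. Admissible vector fields.

Let $\mathcal P(K,\varepsilon)$ be the set of $C^2$ maps $\Psi\colon\mathbb R^d\to\mathbb R^d$ such that

$$\Psi=\mathrm{Id}\text{ outside }K,\qquad\Psi_\#\mu=\mu,\qquad\sup\|D\Psi-\mathrm{Id}\|\le\varepsilon.\tag{4.1}$$

We require that

$$\varepsilon\le\frac1{400\Lambda^2n^2}\qquad\text{and}\qquad16n\lambda\bar r^3\varepsilon\le\gamma.\tag{4.2}$$

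One more bound on $\varepsilon$ appears at the end of the proof of Proposition 5.3. Fix $\Psi\in\mathcal P(K,\varepsilon)$. The meaning of "large $N$" and the terms $o(\cdot)$ may depend on $\Psi$ and on the realization.

The diffeomorphisms $\mathrm{Id}+t(\Psi-\mathrm{Id})$, $t\in[0,1]$, form the flow of the field

$$g_t=(\Psi-\mathrm{Id})\circ\big(\mathrm{Id}+t(\Psi-\mathrm{Id})\big)^{-1}.$$

This field is $C^2$ in space, vanishes outside $K$, and satisfies $\|Dg_t\|\le2\varepsilon$. Put $g^L_t=Lg_t(\cdot/L)$, $S^L=LS(\cdot/L)$, and $H=2\sup_t\|\nabla\operatorname{div}g_t\|_\infty$.

**Definition 4.1 (admissible field).** *The set $\mathcal V$ consists of the fields $v\in L^2([0,1]\times\mathbb R^d;\mathbb R^d)$ such that, for almost every $t$,*

$$v_t=0\text{ outside }LK_1,\quad\operatorname{Lip}v_t\le4\varepsilon,\quad\operatorname{Lip}(\operatorname{div}v_t)\le H/L,\quad\|v_t-g_t^L\|_\infty\le L^{3/4}.\tag{4.3}$$

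The set $\mathcal V$ is nonempty, convex, bounded, and closed. It is therefore compact and metrizable in the weak topology, which we use from now on. Let $\Psi^v_t$ be the flow of $v$, and write $\hat x=\Psi^v_1x$. The flow is the identity outside $LK_1$, so it preserves each $LK_i$. Gronwall's inequality gives

$$\operatorname{Lip}(\Psi_t^v-\mathrm{Id})\le8\varepsilon,\qquad\|\hat x-L\Psi(x/L)\|\le2L^{3/4}.\tag{4.4}$$

In particular, $\Psi^v_t$ and its inverse are $2$-Lipschitz.

Each trajectory depends continuously on $v$, uniformly in $t$. Indeed, if $v^k\rightharpoonup v$, the trajectories from a given point have uniform cluster points. The common spatial Lipschitz bound lets us mollify in space and pass to the limit in the integral equation. Uniqueness then identifies the limit.

Call a bijection $T\colon\mathcal X\to\mathcal Y$ *$v$-optimal* if it minimizes $\sum_x\|\hat x-Tx\|^2$. Let $\Gamma_v$ be the union of the graphs of all $v$-optimal bijections. There are finitely many bijections, with costs continuous in $v$, so

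$$\Gamma_{v'}\subseteq\Gamma_v\quad\text{for all }v'\text{ near }v.\tag{4.5}$$

Linear programming duality gives a convex function $f_v=\max_{y\in\mathcal Y}(\langle\cdot,y\rangle-\psi(y))$ such that $y\in\partial f_v(\hat x)$ for all $(x,y)\in\Gamma_v$. By (4.1) and (4.4), the empirical measure of the points $\hat x/L$ converges to $\mu$ along any choice of admissible fields. Proposition 1.3 therefore gives

$$\sup\big\{\|y-S^Lz\|\ \big|\ v\in\mathcal V,\ z\in LK_3,\ y\in\partial f_v(z)\big\}=o(L).\tag{4.6}$$

A pair $(x,y)$ is *inner* if $x\in LK_1$.

**Proposition 4.2.** *There is $s\in\,]0,h]$, depending on $\Psi$, such that the following holds for large $N$. Let $v\in\mathcal V$, let $0\le m\le M$, and let $(x,y)\in\Gamma_v$ be inner and of rank at most $m$. Then there is a symmetric $A$, with $(2\Lambda)^{-1}\mathrm{Id}\preceq A\preceq2\Lambda\,\mathrm{Id}$, such that all $(x',y')\in\Gamma_v$ with $\|x'-x\|\le sL/2$ satisfy*

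$$\|y'-y-A(\hat x'-\hat x)\|\le2\omega\max\{\|x'-x\|,r_m\}.\tag{4.7}$$

*In particular,*

$$\|y'-y\|\le\lambda\max\{\|x'-x\|,r_m\},\quad\text{and}\quad\|y'-y\|\ge\|x'-x\|/\lambda\ \text{ if }\|x'-x\|\ge r_m.\tag{4.8}$$

*Proof.* We apply Theorem 2.4 to $f_v$ with $(a,b)=(\hat x,y)$, $r_*=r_m$, and $R=sL$. The measure is $\sum_{z\in\mathcal X}\delta_{(\hat z,Tz)}$, for any $v$-optimal $T$. We take $s$ so small that $S(K_1)^{2s}\subset\Omega'$.

By Liouville's formula, $\Psi_1^v$ carries $\rho_\mu(z/L)\,dz$ to a measure whose density $\rho^v$ satisfies

$$\rho^v(\hat z)=\rho_\mu(z/L)\exp\Big(-\int_0^1\operatorname{div}v_t(\Psi_t^vz)\,dt\Big).$$

So $\log\rho^v$ is bounded and $(C_\Psi/L)$-Lipschitz on $LK_4$, where $C_\Psi$ may depend on $\Psi$. The densities $\rho^v(L\,\cdot)$ converge weakly to $\rho_\mu$, by (4.1) and (4.4). By the Arzelà-Ascoli theorem, they converge uniformly on $K_4$, uniformly in $v$.

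Put $\kappa=\rho^v(\hat x)$. Let $A$ be the positive multiple of $DS(\hat x/L)$ with $\det A=\kappa/\rho_\nu(y/L)$. Since $\det DS=\rho_\mu/(\rho_\nu\circ S)$ on $\Omega$, the multiple is $1+o(1)$. Hypothesis (i) now follows, for small $s$ and large $N$, from (4.6) and the uniform continuity of $DS$ on $K_3$.

To check (ii), take $r\in[r_m,R]$, and choose $k\in\{m+1,\dots,M+1\}$ with $r_{k-1}\le r\le r_k$. Let $E\subseteq B(\hat x;r)$ be compact. Let $W$ be the union of the $k$-cubes meeting $(\Psi_1^v)^{-1}E\subseteq B(x;2r)$. These cubes lie in $LK_4$. None is $\mathcal X$-irregular, by the rank assumption if $k\le M$, and by Proposition 3.2 if $k=M+1$. Hence the number of moved sample points in $\Psi^v_1W$ equals $\int_{\Psi_1^vW}\rho^v$ up to a relative error $r_k^{-1/6}\le r^{-1/6}$. The cubes have side at most $\sqrt r$, so

$$E\subseteq\Psi_1^vW\subseteq E^{C\sqrt r}.$$

Thus the first marginal is $(\kappa,\,Cr^{-1/6}+C_\Psi r/L)$-even in $B(\hat x;r)$. The same argument, without the flow, applies to the second marginal with density $\rho_\nu(y/L)$. So (ii) holds once $C\bar r^{-1/6}\le\eta$ and $C_\Psi s\le\eta$. The first of these conditions does not involve $\Psi$.

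Now (2.4) gives (4.7), and (4.8) follows from (3.1) and (4.4). ☐

**Corollary 4.3.** *For large $N$, any two inner pairs $(x,y),(x',y')\in\Gamma_v$ of the same rank $m\ge0$ satisfy $\|x-x'\|\le7\lambda^2r_m$ or $\|x-x'\|>r_{m+1}$.*

*Proof.* By Proposition 3.2, $m<M$, so $r_{m+1}\le L^{2/3}\le sL/2$. If both alternatives failed, (4.8) would give $7\lambda r_m\le\|y-y'\|\le\lambda r_{m+1}$. By Definition 3.1(ii), the integer part of $(x,y)$ would be $(m+1)$-bad, contrary to its rank. ☐

## 5. Limits of $n$-cyclically monotone matchings.

We first construct a suitable field and then check the cycles. The main theorem follows these two steps. A vector field is a *dilation field* on a ball if it has the form $z\mapsto p+\zeta z$ there, with $p\in\mathbb R^d$ and $\zeta\in\mathbb R$.

**Proposition 5.1.** *Let $v$ be a $C^2$ field on $\mathbb R^d$ with $\|Dv\|\le\alpha$ and $\|\nabla\operatorname{div}v\|\le\beta$. Let $z_0\in\mathbb R^d$ and $b\ge3a>0$. Then there is a $C^2$ field $w$ with the following properties, where $C=C(d)$.*

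(i) *$w$ is a dilation field on $B(z_0;a)$, and $w=v$ outside $B(z_0;b)$.*

(ii) *$\|Dw\|\le\big(1+\frac C{\log(b/a)}\big)\alpha$, $\ \|\nabla\operatorname{div}w\|\le\big(1+\frac C{\log(b/a)}\big)\beta$, and $\|w-v\|_\infty\le C\alpha b$.*

(iii) *If $v$ is a dilation field on $B(z_0;b)$, then $w=v$.*

*Proof.* Assume that $z_0=0$. Take a smooth function $\chi$ of $\log\|z\|$, with values in $[0,1]$, equal to $1$ on $B(0;a)$ and to $0$ outside $B(0;b)$, such that

$$\|z\|\,\|\nabla\chi\|+\|z\|^2\|D^2\chi\|\le C/\log(b/a).\tag{5.1}$$

Put $\zeta=\operatorname{div}v(0)/d$, so that $|\zeta|\le\alpha$, and define

$$u(z)=v(z)-v(0)-\zeta z,\qquad U(z)=\int_0^1t^{d-2}u(tz)\,dt,$$

$$V=\langle z,\nabla\chi\rangle U-\langle U,\nabla\chi\rangle z,\qquad w=v-\chi u-V.$$

Items (i) and (iii) are immediate.

The fields $u$ and $U$ vanish at $0$ and are $2\alpha$-Lipschitz. Their divergences vanish at $0$ and are $\beta$-Lipschitz. Since $DU(z)z+(d-1)U(z)=u(z)$, differentiation gives $\operatorname{div}V=\langle z,\nabla\chi\rangle\operatorname{div}U-\langle u,\nabla\chi\rangle$. Consequently,

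$$\begin{aligned}Dw&=(1-\chi)Dv+\chi\zeta\,\mathrm{Id}-u\otimes\nabla\chi-DV,\\ \nabla\operatorname{div}w&=(1-\chi)\nabla\operatorname{div}v-(\operatorname{div}u)\nabla\chi-\nabla\big(\langle z,\nabla\chi\rangle\operatorname{div}U\big).\end{aligned}$$

By (5.1), the last two terms have norm at most $C\alpha/\log(b/a)$ in the first line, and at most $C\beta/\log(b/a)$ in the second. Finally, $\|\chi u+V\|\le C\alpha b$. ☐

**Proposition 5.2.** *For large $N$, there is $v\in\mathcal V$ such that, for every inner pair $(x,y)\in\Gamma_v$ of rank $m\ge0$, the map $\Psi_1^v$ has the form $z\mapsto p+\xi z$ on $B(x;r_m)$, with $\xi>0$.*

*Proof.* For $v\in\mathcal V$, let $\mathcal F(v)$ be the set of $w\in\mathcal V$ with this property: for each inner pair $(x,y)\in\Gamma_v$ of rank $m\ge0$ and almost every $t$, the field $w_t$ is a dilation field on $B(\Psi_t^vx;3r_m)$. The set $\mathcal F(v)$ is convex. We claim that

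$$\text{for each }v\in\mathcal V,\text{ some }w\text{ lies in }\mathcal F(v')\text{ for all }v'\text{ near }v.\tag{5.2}$$

Put $a_m=20\lambda^2r_m$ and $b_m=r_m^{5/4}$. By (3.2), a large $\bar r$ ensures that

$$3a_m\le b_m<\frac{r_{m+1}}4,\qquad\sum_{k<m}2b_k\le r_m,\qquad\prod_m\Big(1+\frac C{\log(b_m/a_m)}\Big)\le2.\tag{5.3}$$

Fix $v$. Among the first coordinates of the inner pairs of rank $m$ in $\Gamma_v$, choose a maximal set $Z_m$ with mutual distances greater than $r_{m+1}$. By Corollary 4.3, each of these first coordinates is within $7\lambda^2r_m$ of $Z_m$.

For each $t$, start from $g_t^L$ and treat $m=M-1,\dots,0$ in turn. At stage $m$, apply Proposition 5.1 with radii $a_m,b_m$ at every point of $\Psi_t^vZ_m$. Call the final field $w_t$. The formulas show that it is jointly continuous in time and space.

The outer balls of one stage are disjoint, so the factor in Proposition 5.1(ii) occurs only once per stage. By (5.3), $w_t$ satisfies both Lipschitz bounds in (4.3). Its distance from $g_t^L$ is at most $Cr_M\le L^{3/4}$. By Proposition 5.1(iii), stage $k$ enlarges the support by at most $2b_k$, so $w_t$ vanishes outside $(LK)^{r_M}\subseteq LK_1$. Thus $w\in\mathcal V$.

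Again by (iii), a ball on which the field is a dilation field loses at most $2b_k$ of its radius at stage $k$. So $w_t$ is a dilation field on $B(\Psi_t^vz;a_m-r_m)$ for each $z\in Z_m$. For every inner pair $(x,y)\in\Gamma_v$ of rank $m$, one of these balls contains $B(\Psi_t^vx;4r_m)$. Ranks do not depend on $v$. Hence (5.2) follows from (4.5) and the continuity of the finitely many trajectories.

By compactness, there are an open cover $O_1,\dots,O_l$ of $\mathcal V$ and fields $w^1,\dots,w^l$ such that $w^i\in\mathcal F(v)$ whenever $v\in O_i$. Let $(\varphi_i)$ be a subordinate partition of unity. By Brouwer's theorem, the map $v\mapsto\sum_i\varphi_i(v)w^i$ has a fixed point $v$ in the convex hull of the $w^i$. Since $\mathcal F(v)$ is convex, $v\in\mathcal F(v)$.

Finally, let $(x,y)\in\Gamma_v$ be inner and of rank $m\ge0$. Trajectories starting in $B(x;r_m)$ stay within $2r_m$ of $\Psi_t^vx$. Their differences therefore solve one equation $\dot e=\zeta(t)e$ with a bounded scalar $\zeta$. The conclusion holds with $\xi=\exp\int_0^1\zeta$. ☐

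**Proposition 5.3.** *Let $\varepsilon$ be small enough, independently of $\Psi$. For large $N$ and for $v$ as in Proposition 5.2, every $v$-optimal bijection is $n$-cyclically monotone.*

*Proof.* A cycle with a repeated pair splits into shorter ones. So consider $k\in\{2,\dots,n\}$ distinct pairs $(x_i,y_i)$ of the bijection. Let $\hat G$ be the sum (1.2) for the pairs $(\hat x_i,y_i)$. By optimality, $\hat G\ge0$.

If no pair is inner, then $G=\hat G$. Otherwise, assume that $(x_1,y_1)$ is inner. Let $m$ be the maximum of $0$ and its rank, and put $\Delta=\max_i\|x_i-x_1\|$.

*Case 1: $\Delta\le r_m$ and the rank is nonnegative.* Proposition 5.2 gives $\hat G=\xi G$ with $\xi>0$, so $G\ge0$.

*Case 2: $\Delta\le r_0$ and the rank is $-1$.* By (4.8), $\|y_i-y_1\|\le\lambda r_0$. The cycle lies in $L\Omega\times L\Omega'$, by (4.6). It is not a defect, so $|G|>\gamma$. On the other hand, (4.2) and (4.4) give

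$$|G-\hat G|=\Big|\sum_i\big\langle(x_i-x_{i+1})-(\hat x_i-\hat x_{i+1}),\,y_i-y_1\big\rangle\Big|\le16n\lambda\varepsilon r_0^2\le\gamma.$$

Hence $G\ge-\gamma$, which forces $G>\gamma$.

*Case 3: $\Delta>r_m$ and all $x_i$ lie in $LK_2$.* We can write $y_i=\nabla u(\hat x_i)+e_i$, where $\|e_i\|\le2\omega\Delta$ and $(2\Lambda)^{-1}\mathrm{Id}\preceq D^2u\preceq2\Lambda\,\mathrm{Id}$ on $LK_2$. If $\Delta\le sL/2$, this is (4.7), with $u$ quadratic. Otherwise it is (4.6), with $\nabla u=S^L$. Then

$$\begin{aligned}G={}&\sum_i\langle\hat x_i-\hat x_{i+1},\nabla u(\hat x_i)\rangle+\sum_i\langle x_i-x_{i+1},e_i\rangle\\&+\sum_i\big\langle(x_i-x_{i+1})-(\hat x_i-\hat x_{i+1}),\nabla u(\hat x_i)-\nabla u(\hat x_1)\big\rangle.\end{aligned}$$

By strong convexity, the first sum is at least $\frac1{4\Lambda}\sum_i\|\hat x_i-\hat x_{i+1}\|^2$. Also, $\sum_i\|x_i-x_{i+1}\|^2\ge4\Delta^2/n$. Using (4.4), (3.1), and (4.2), we obtain

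$$G\ge\Big(\frac1{2\Lambda n}-4n\omega-64n\Lambda\varepsilon\Big)\Delta^2>0.$$

*Case 4: some $x_i$ lies outside $LK_2$.* Divide all points by $L$, keeping their names, and put $f=L^{-2}f_v(L\,\cdot)$. By (4.6), $\partial f$ is within $o(1)$ of $S$ on $K_3$. We have $\hat G=\sum_i\beta_i$, where

$$\beta_i=f(\hat x_i)-f(\hat x_{i-1})-\langle y_{i-1},\hat x_i-\hat x_{i-1}\rangle\ge0.$$

Walk backwards along the cycle from $\hat x_1\in K_1$. Since the cycle leaves $K_2$, we meet a first step with $\|\hat x_i-\hat x_{i-1}\|>h/n$, and then $\hat x_i\in K_2$. Along the segment from $\hat x_{i-1}$ to $\hat x_i$, the function $f-f(\hat x_{i-1})-\langle y_{i-1},\cdot-\hat x_{i-1}\rangle$ is nonnegative and nondecreasing. Its final value $\beta_i$ is therefore at least its second difference over the final piece of length $h/n$. That piece lies in $K_3$, so

$$\hat G\ge\beta_i\ge\frac{h^2}{4\Lambda n^2}-o(1)\ge c.$$

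Now let $i$ be any index with $x_i\in K_1$. Then $\|y_i\|\le C$. The subgradient inequality for $y_{i-1}$, tested on $B(\hat x_i;h)$, gives $\beta_i\ge h\|y_{i-1}\|-C$. Thus $\|y_i-y_{i-1}\|\le C(1+\hat G)\le C\hat G$. Moreover, $\|x_i-\hat x_i\|\le8\varepsilon\operatorname{diam}\Omega$. For all other indices, $x_i=\hat x_i$. Therefore

$$G=\hat G+\sum_i\langle x_i-\hat x_i,\,y_i-y_{i-1}\rangle\ge(1-C\varepsilon)\hat G.$$

This constant $C$ does not depend on $\Psi$, and we require $C\varepsilon\le1$. ☐

We can now state the main result.

**Theorem 5.4.** *Assume (1.1) and (1.3). Let $n\ge2$, and let $K\subset\Omega$ be compact. There is a deterministic $\varepsilon>0$ such that the following holds almost surely. For every $\Psi\in\mathcal P(K,\varepsilon)$, there are $n$-cyclically monotone matchings $T_N$ of size $N$ such that:*

(i) *The empirical couplings of $T_N$ converge weakly to $\pi_{S\circ\Psi}$.*

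(ii) *For every compact $K'\subset\Omega$, $\ \max\{\|T_NX_i-S\Psi X_i\|\mid i\le N,\ X_i\in K'\}\to0$.*

*Proof.* We may enlarge $K$ to a nonempty compact convex subset of $\Omega$. The realization fixed after Proposition 3.2 does not depend on $\Psi$. For large $N$, take $v$ from Proposition 5.2, choose a $v$-optimal $T$, and put $T_N=L^{-1}T(L\,\cdot)$. By Proposition 5.3, $T_N$ is $n$-cyclically monotone. For the finitely many other $N$, take an optimal matching.

The empirical measure of the pairs $(\hat x/L,Tx/L)$, $x\in\mathcal X$, has cyclically monotone support, and its marginals converge to $\mu$ and $\nu$. So Proposition 1.3 applies to it. Since $\hat x/L=\Psi(x/L)+o(1)$ uniformly, and $\Psi$ is a $\mu$-preserving homeomorphism, both claims follow. ☐

**Corollary 5.5.** *Assume (1.1) and (1.3), and let $(n_N)$ be a sequence of integers with $n_N\ge2$. The following hold almost surely.*

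(i) *The empirical couplings of every sequence of $n_N$-cyclically monotone matchings of size $N$ converge weakly to $\pi_S$ if and only if $n_N\to\infty$.*

(ii) *Suppose that $\mu$ and $\nu$ have finite second moments. For each $n\ge2$, there are a deterministic $c_n>0$ and $n$-cyclically monotone matchings $T_N$ such that*

$$\frac1N\sum_{i=1}^N\|X_i-T_NX_i\|^2-\min_T\frac1N\sum_{i=1}^N\|X_i-TX_i\|^2\longrightarrow c_n.\tag{5.4}$$

*Proof.* Let $K\subset\Omega$ be a ball. Since $d\ge2$, there is a nonzero smooth divergence-free field $W$ supported in its interior. The flow of $W/\rho_\mu$ is $C^2$ and preserves $\mu$. At a small positive time, it gives $\Psi\in\mathcal P(K,\varepsilon)\smallsetminus\{\mathrm{Id}\}$. As $S$ is injective on $\Omega$, we have $\pi_{S\circ\Psi}\ne\pi_S$.

(i): Sufficiency is Proposition 1.3. If $n_N\le n$ along a subsequence, use Theorem 5.4 along that subsequence and optimal matchings elsewhere.

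(ii): The empirical second moments converge by the strong law of large numbers. Hence the two costs converge to those of $\pi_{S\circ\Psi}$ and $\pi_S$. Their difference is positive by Fact 1.2. ☐

**Remark 5.6.** *These results concern the set of local optima. They do not say which one a particular algorithm reaches from a particular starting point. The assumption $d\ge2$ is needed, because monotone matchings on the line are optimal.*

## 6. Rotators as limits.

In this section, $d=2$ and $\mu=\nu$ is the uniform law on the unit disc, so that $S=\mathrm{Id}$. We write $J=A_{\pi/2}$.

**Definition 6.1 (attainable angle).** *An angle $\theta\in[0,\pi/2]$ is* $n$-attainable *if, with positive probability, there are $s\in\,]0,1[$ and $n$-cyclically monotone matchings $T_N$ of size $N$ such that*

$$\max\{\|T_NX_i-A_\theta X_i\|\mid i\le N,\ \|X_i\|\le s\}\to0.\tag{6.1}$$

**Proposition 6.2.** *There is $\theta^*<\pi/2$ such that no $\theta\in[\theta^*,\pi/2]$ is $2$-attainable.*

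*Proof.* Let $\delta=1/100$, and let $\ell$ be a large absolute constant, chosen below. Scale the samples by $L=\sqrt N$. Suppose that (6.1) holds for monotone matchings. We may take $s$ rational.

We use Minty's parametrization [14]. By monotonicity and Kirszbraun's theorem, some $1$-Lipschitz $u\colon\mathbb R^2\to\mathbb R^2$ satisfies $u((x+y)/2)=(y-x)/2$ for all matched pairs. The maps $\mathrm{Id}\pm u$ are monotone. By (6.1), $u(z)=\tan(\theta/2)Jz+o(L)$ on $B(0;sL/2)$.

Let $W$ be a square centred at $0$ and made of $k^2$ blocks of side $\ell$, where $k=\lfloor sL/(2\ell)\rfloor$. The mean of $Du$ over $W$ is $\tan(\theta/2)J+o(1)$. In the Frobenius norm, $\|Du\|_F^2\le2$, so

$$\frac1{|W|}\int_W\|Du-J\|_F^2\le4\big(1-\tan(\theta/2)\big)+o(1).\tag{6.2}$$

Call a block $Q$ with centre $z_Q$ *rigid* if $\|u(z)-u(z_Q)-J(z-z_Q)\|\le\delta$ on $Q$. By the Arzelà-Ascoli theorem, $Q$ is rigid when $\int_Q\|Du-J\|_F^2$ is small enough in terms of $\ell$. By (6.2), there is thus $\theta^*=\theta^*(\ell)<\pi/2$ such that at least half of the blocks are rigid whenever $\theta\ge\theta^*$ and $N$ is large.

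Put $a_Q=z_Q-u(z_Q)$ and $b_Q=z_Q+u(z_Q)$. If $Q$ is rigid and $e$ is a unit vector, then $t\mapsto\langle(\mathrm{Id}\pm u)(z_Q+te),e\rangle$ is nondecreasing and gains at least $\ell/2-\delta$ on $[0,\ell/2]$. This has two consequences. First, the points $a_Q$ of distinct rigid blocks are at least $\ell-2\delta$ apart, and so are the points $b_Q$. Second, if $Q$ is rigid, every matched pair $(x,y)$ with $x\in B(a_Q;\ell/4)$ has its midpoint in $Q$. Since $J(\mathrm{Id}-J)=\mathrm{Id}+J$, such a pair satisfies $\|y-b_Q-J(x-a_Q)\|\le\sqrt2\,\delta$.

Round all $a_Q$ and $b_Q$ to nearest points of $\delta\mathbb Z^2$. For large $N$, they lie in $B(0;3L/4)$. For each rigid block, the rounded pair $(a,b)$ has the property

$$\text{for every }x\in\mathcal X\cap B(a;\ell/5),\ \text{ the set }\mathcal Y\text{ meets }B\big(b+J(x-a);3\delta\big).\tag{6.3}$$

We bound the probability that such an array of pairs exists. As before, we first use Poisson processes, which have intensity $1/\pi$ in $B(0;L)$. Fix $(a,b)$. Except with probability $e^{-c\ell^2}$, the ball $B(b;\ell/4)$ contains at most $\ell^2$ points of $\mathcal Y$. In that case, (6.3) confines $\mathcal X\cap B(a;\ell/5)$ to a set of area at most $9\pi\delta^2\ell^2$. So (6.3) has probability at most $2e^{-c\ell^2}$. For a fixed array, these events are independent over the rigid blocks, by the separation above.

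There are at most $CL^4$ possible pairs for the first block. Since $u$ is Lipschitz, there are at most $C\ell^4$ possibilities for a block once those of a neighbour are fixed. There are at most $2^{k^2}$ possible sets of rigid blocks. The total probability is therefore at most

$$CL^4(C\ell^4)^{k^2}\big(2e^{-c\ell^2}\big)^{k^2/2}\le CL^4e^{-k^2},$$

provided $\ell$ is large. Conditioning on the sample sizes multiplies this by at most $CN$, and the result is summable in $N$. Hence, almost surely and for every rational $s$, no such array exists for large $N$. ☐

**Theorem 6.3.** *For the uniform law on the unit disc and each $n\ge2$, the following hold.*

(i) *There is $\theta_n>0$ such that every $\theta\in[0,\theta_n]$ is $n$-attainable, almost surely and with $s=1/2$.*

(ii) *No $\theta>\pi/n$ is $n$-attainable.*

(iii) *The supremum of the $2$-attainable angles lies strictly between $0$ and $\pi/2$.*

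*Proof.* (i): Take a smooth function $\varphi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty[$. The twist $\Psi x=A_{\theta\varphi(\|x\|)}x$ preserves $\mu$, and $\|D\Psi-\mathrm{Id}\|\le C\theta$. Apply Theorem 5.4 with $K=B(0;3/4)$.

(ii): By (6.1), $A_\theta$ is $n$-cyclically monotone on a disc, and hence on $\mathbb R^2$ by homogeneity. Now use Fact 1.1.

(iii): Combine (i) with Proposition 6.2. ☐

**Remark 6.4.** *For $n=2$, the smallness assumption in Theorem 5.4 cannot be replaced by strong monotonicity of $S\circ\Psi$. To see this, fix $\theta\in[\theta^*,\pi/2[$. Choose a smooth $\varphi$ with values in $[0,\theta]$, equal to $\theta$ near $0$ and to $0$ on $[3/4,\infty[$, such that $r|\varphi'(r)|\le\frac12\cos\theta$. The twist $x\mapsto A_{\varphi(\|x\|)}x$ is smooth, preserves $\mu$, and is strongly monotone. By Proposition 6.2, it is almost surely not a locally uniform limit of monotone matchings. We do not know the exact range of attainable angles for any $n$, nor whether its supremum is less than $\pi/n$ when $n\ge3$.*
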